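\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Mc{\mathcal{M}}

\title{Limits of Multi-Asset Fund Separation with Jump Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the optimal response to a jump signal in a multi-asset market can be carried out with a few mutual funds. Jumps are bounded, have finite activity and are all signalled. Positions lie in a convex compact set, and the signal has finite mutual information with the factors that drive the jumps.

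For logarithmic utility, we show that long-only markets whose assets pay square roots of likelihood ratios are the worst case up to a factor $2$, for every such signal and every number $k$ of funds. The worst loss is at least an absolute constant times the Hellinger $k$-means cost of the posteriors. Hence $k$ funds are enough in all markets if and only if the signal produces at most $k$ posteriors. For $r$ Gaussian factors observed with strength $\alpha$, the worst loss per jump is of order $r\log(1+\alpha^2k^{-2/r})$, with absolute constants.

We also treat exponential and power utility under a fixed bound on the portfolio's jumps. For a scalar Gaussian signal of bounded strength, $2k+1$ assets with box constraints force a loss of order $\alpha^2/k^2$, and this order is optimal.
\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

This work determines how far the multi-asset Merton problem with jump signals can be reduced to a problem of lower dimension. In this model, the investor receives information on a jump just before it occurs and may rebalance her portfolio for that instant. Bank and K\"orber \cite{BK} introduce the model for one asset and power utility. Abbas-Turki, Dro and Kharroubi \cite{ADK} treat exponential utility, and Bank and Sedrakjan \cite{BS} study competing investors whose signals take finitely many values. Dro \cite{Dro} considers $d$ assets with common jumps, for exponential, power and logarithmic utility. His optimal strategy solves a $d$-dimensional problem for each value of the signal, even when the signal is one noisy observation of one Gaussian factor.

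In diffusion models, mutual fund theorems remove this dependence on $d$. Two funds suffice for constant coefficients \cite{M71}, and $r+2$ funds suffice when there are $r$ state variables \cite{M73}. We refer to \cite{SST,Dok} for more general versions. One may hope to improve the solution of \cite{Dro} in the same way: managers who do not see the signal would run a few funds, and the investor would react by moving her wealth between them.

The closest quantitative results come from information theory. Following Kelly \cite{Kelly}, Barron and Cover \cite{BC} bound the logarithmic value of side information by the mutual information. Rounding the signal to $k$ levels therefore costs at most the information $I_k$ lost by rounding. This quantity is studied for its own sake in \cite{KT}. These results give no lower bound for funds, because $k$ funds can be combined, long or short, into a continuum of portfolios.

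Our main contribution is a lower bound for funds, valid even when their compositions change predictably over time. We work with finite jump activity, with every jump signalled, and without a terminal claim. For a signal of finite mutual information, let $\Delta_k^*$ be the worst loss of logarithmic utility per jump, over all markets of Section~\ref{sec:model}, that is caused by the restriction to the best $k$ funds. We prove that
\begin{equation}\label{eq:chain}
\frac{H_k}{112}\ \le\ h_k\ \le\ \Delta_k^*\ \le\ 2h_k\ \le\ I_k .
\end{equation}
Here $h_k$ is the loss in an idealized market whose assets pay square roots of likelihood ratios, and $H_k$ is the $k$-means cost of the posteriors in the Hellinger distance. The factor $2$ is optimal.

If the likelihood ratios are bounded above and away from zero, all the terms of \eqref{eq:chain} are comparable. For Gaussian signals on $r$ factors, $\Delta_k^*$ and $I_k$ are both of order $r\log(1+\alpha^2k^{-2/r})$. In these two cases, the freedom to combine funds improves the worst-case loss by at most a constant factor over rounding. In the Gaussian case, the number of funds needed to guarantee a fixed loss in all markets grows at least exponentially with $r$.

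Our general lower bounds use long-only markets without borrowing, and we do not bound their number of assets. We also give an example with $2k+1$ assets inside the model of \cite{Dro}, with its scalar Gaussian signal and its box constraints, for each of its three utility functions.

We proceed as follows. Section~\ref{sec:model} sets up the market and the strategies with $k$ funds. Section~\ref{sec:log} proves \eqref{eq:chain}. Section~\ref{sec:other} covers exponential and power utility under a bound on the exposure to a jump. Section~\ref{sec:gauss} deals with Gaussian signals.

\section{Market model}\label{sec:model}

\subsection{Probabilistic settings}

We fix a pair of random variables $(\xi,g)$ with values in Polish spaces, called the factor and the signal. Their laws are $P$ and $\mu$. We assume throughout that their mutual information $I=I(\xi;g)$ is finite. The joint law then has a density $L_g(\xi)$ with respect to $P\otimes\mu$, and $I=\E\log L_g(\xi)$. The function $L_g$ is the density of the posterior with respect to the prior. We set $\phi_g=\sqrt{L_g}$.

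Let $\zeta$ be uniform on $[0,1]$ and independent of $(\xi,g)$. We also write $P$ for the law of $(\xi,\zeta)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(P)$. For $k\ge1$, we define
\[
I_k=I-\sup_q I(\xi;q(g)),\qquad
H_k=\inf_{y_1,\dots,y_k\in L^2(P)}\E\min_{j}\|\phi_g-y_j\|^2 ,
\]
where $q$ runs over the Borel maps with at most $k$ values.

Let $N$ be a Poisson random measure with marks $e=(\xi,\zeta,g)$ and compensator $dt\otimes\nu(de)$, where $\nu$ is $\Lambda$ times the law of $(\xi,\zeta,g)$ and $0<\Lambda<\infty$. The compensated measure is $\widetilde N$. Every jump is announced by its signal $g$. Coding $g$ by a Borel injection into $[1,2]$ gives a nonzero real signal $\gamma(e)$ in the sense of \cite{BK,Dro}. Finally, $W$ is an independent Brownian motion with correlation matrix $\Sigma$, and $\mathcal P$ is the predictable $\sigma$-algebra of the completed filtration of $(W,N)$.

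\subsection{The financial market}

There is a bank account with zero interest rate, and there are $d$ risky assets with
\[
\frac{dS^i_t}{S^i_{t-}}=\kappa_i\,dt+\sigma_i\,dW^i_t+\int\eta_i(\xi,\zeta)\,\widetilde N(dt,de),\qquad t\in[0,T].
\]
The maps $\eta_i>-1$ are Borel and bounded. Positions belong to a convex compact set $C\subset\R^d$ containing $0$, and $1+p\cdot\eta$ is bounded away from zero uniformly in $p\in C$. We call $\Mc=(d,\eta,C)$ a \emph{market}; the coefficients $\kappa,\sigma,\Sigma$ will not affect our results. A \emph{long-only market} is one with $C=\{p\in\R_+^d:\sum_ip_i\le1\}$.

A strategy consists of a predictable position $p^\circ_t\in C$, held when there is no signal, and a $\mathcal P\otimes\text{Borel}$-measurable position $p_t(g)\in C$, held when the signal $g$ arrives. With $\tilde\kappa=\kappa-\int\eta\,d\nu$, its return process is
\[
dR_t=p^\circ_t\cdot\big(\tilde\kappa\,dt+\operatorname{diag}(\sigma)\,dW_t\big)+\int p_t(g)\cdot\eta\;N(dt,de),\qquad R_0=0 .
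\]
The wealth $X$, the criterion to be maximized and an auxiliary function $u$ are given below, where $\beta\in(0,1)$ and $\lambda>0$.
\[
\begin{array}{l|c|c|c}
\text{utility}&X&\text{criterion}&u(y)\\ \hline
\text{logarithmic}&x_0\,\mathcal E(R)&\E\log(X_T/x_0)&\log(1+y)\\
\text{power}&x_0\,\mathcal E(R)&\beta^{-1}\log\E(X_T/x_0)^\beta&((1+y)^\beta-1)/\beta\\
\text{exponential}&x_0+R&-\lambda^{-1}\log\E e^{-\lambda(X_T-x_0)}&(1-e^{-\lambda y})/\lambda
\end{array}
\]
Each criterion is an increasing function of the expected utility.

\subsection{Strategies with $k$ funds and related loss}

Suppose that the investor reacts to a signal by dividing her wealth between $k$ funds with predictable compositions $F^1_t,\dots,F^k_t\in\R^d$. As in the classical two-fund theorem, the bank account counts as a fund. Then
\[
p_t(g)=\sum_{j=1}^kc^j_t(g)F^j_t,\qquad \sum_{j=1}^kc^j_t(g)=1,
\]
with weights of any sign. Only the total position is required to lie in $C$.

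We thus call a strategy a \emph{$k$-fund strategy} if, for each $(t,\omega)$, the range of $g\mapsto p_t(g)$ lies in an affine subspace of dimension at most $k-1$. The position $p^\circ$ is left free. This strengthens the lower bounds, and holding $p^\circ$ through a fund would add one fund to the upper bounds.

Likewise, a \emph{$k$-fund rule} is a Borel map $g\mapsto p(g)\in C$ whose range lies in such a subspace. We set
\[
J_g(p)=\int u(p\cdot\eta)L_g\,dP,\qquad
v=\E\max_{p\in C}J_g(p),\qquad
v_k=\sup_{k\text{-fund rules}}\E J_g(p(g)),
\]
and we define the \emph{loss per jump} by $\Delta_k(\Mc)=v-v_k$.

\begin{Proposition}
For each of the three utilities, the restriction to $k$-fund strategies lowers the supremum of the criterion by exactly $\Lambda T\,\Delta_k(\Mc)$.
\end{Proposition}

\begin{proof}
Let $\varrho$ be $1$, $1-\beta$ or $\lambda$, respectively, and put
\[
f^\circ(p)=p\cdot\tilde\kappa-\frac\varrho2\,p^\top\!\operatorname{diag}(\sigma)\Sigma\operatorname{diag}(\sigma)p,\qquad
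f_t=f^\circ(p_t^\circ)+\Lambda\int J_g(p_t(g))\,\mu(dg).
\]
By It\^o's formula, the respective processes
\[
\log\frac{X_t}{x_0}-\int_0^tf_s\,ds,\qquad
\Big(\frac{X_t}{x_0}\Big)^\beta e^{-\beta\int_0^tf_sds},\qquad
e^{-\lambda(X_t-x_0)+\lambda\int_0^tf_sds}
\]
are stochastic integrals of bounded integrands against $(W,\widetilde N)$, or stochastic exponentials of such integrals. Since $\nu$ is finite, they are martingales. Hence, if $f\le F$ for a constant $F$, the criterion is at most $TF$, with equality if $f\equiv F$.

Every $k$-fund strategy satisfies $f\le\max_Cf^\circ+\Lambda v_k$, and deterministic time-independent strategies approach this bound. The same argument applies without the restriction, with $v$ in place of $v_k$. A Borel maximizer of $J_g$ exists by the measurable maximum theorem \cite[Theorem 18.19]{AB}.
\end{proof}

\section{Logarithm utility case}\label{sec:log}

In this section $u(y)=\log(1+y)$, and $\Delta_k^*=\sup_{\Mc}\Delta_k(\Mc)$. The supremum runs over all markets, with any number of assets, while the law of $(\xi,g)$ stays fixed.

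\subsection{The square-root markets}

Let $\mathcal D$ be the set of $P$-densities $\ell(\xi)$ that are bounded and bounded away from zero. A \emph{square-root market} is a long-only market with $\eta_i=\sqrt{\ell_i}-1$ for some $\ell_1,\dots,\ell_d\in\mathcal D$.

A \emph{$k$-mixture} is a finite family $(\ell_i)$ in $\mathcal D$, together with probability vectors $w_g=(w_g^i)_i$ that are Borel in $g$ and lie in one affine subspace of dimension at most $k-1$. We define
\begin{equation}\label{eq:hk}
h_k=\inf_{k\text{-mixtures}}\E\log\frac{\phi_g(\xi)}{\psi_g(\xi)},
\qquad\text{where }\ \psi_g=\sum_iw^i_g\sqrt{\ell_i}.
\end{equation}
The next theorem rests on the fact that a $k$-mixture can be transported to any market, at the price of doubling its loss.

\begin{Theorem}\label{thm:main}
For every $k\ge1$,
\[
h_k\le\Delta_k^*\le2h_k\le I_k .
\]
More precisely, for every $\varepsilon>0$ there is a square-root market $\Mc$ such that $\Delta_k(\Mc)\ge h_k-\varepsilon$ for all $k$.
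\end{Theorem}

\begin{proof}
\emph{Step 1: $\Delta_k^*\le2h_k$.} Fix a market and a $k$-mixture. Let $p^{(i)}$ maximize $\int\log(1+p\cdot\eta)\,\ell_i\,dP$ over $C$, and put $V_i=1+p^{(i)}\cdot\eta$. Take any $p\in C$ and put $V=1+p\cdot\eta$. The derivative at $p^{(i)}$ in the direction of $p$ is nonpositive, which reads
\begin{equation}\label{eq:foc}
\int\frac V{V_i}\,\ell_i\,dP\le1 .
\end{equation}
Since $C$ is convex, $\bar p(g)=\sum_iw_g^ip^{(i)}$ is a $k$-fund rule. Let $\bar V_g=1+\bar p(g)\cdot\eta=\sum_iw^i_gV_i$. The Cauchy--Schwarz inequality gives $\psi_g^2\le\bar V_g\sum_iw_g^i\ell_i/V_i$. Therefore
\[
\frac V{\bar V_g}\le\frac{A_g}{\psi_g^2},\qquad\text{with }\ A_g=\sum_iw_g^i\,\frac V{V_i}\,\ell_i ,
\]
and $\int A_g\,dP\le1$ by \eqref{eq:foc}. Integrating over $\{L_g>0\}$, we get
\[
J_g(p)-J_g(\bar p(g))\le\int L_g\log\frac{L_g}{\psi_g^2}\,dP+\int L_g\log\frac{A_g}{L_g}\,dP
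\le2\int L_g\log\frac{\phi_g}{\psi_g}\,dP ,
\]
because the second integral is nonpositive by Jensen's inequality. We maximize over $p$, integrate over $g$, and take the infimum over the $k$-mixtures.

\emph{Step 2: $2h_k\le I_k$.} Let $q$ be Borel with values $1,\dots,d$, each of positive probability. Put $\bar L_i=\int L_g\,\mu(dg\mid q=i)$. This density is bounded by $1/\mu(q=i)$, since $\int L_g\,\mu(dg)=1$. For $\delta\in(0,1)$, the densities $\ell_i=(1-\delta)\bar L_i+\delta$ belong to $\mathcal D$ and satisfy
\begin{equation}\label{eq:quant}
\E\log\ell_{q(g)}(\xi)\ge I(\xi;q(g))+\log(1-\delta).
\end{equation}
If $d\le k$, the weights $w^i_g=\mathbf 1_{\{q(g)=i\}}$ define a $k$-mixture. Thus $2h_k\le I-I(\xi;q(g))-\log(1-\delta)$, and we let $\delta\to0$.

\emph{Step 3: the lower bound.} Mutual information is the supremum of its values over finite partitions \cite[Chapter 4]{PW}. We can therefore choose $q$ and $\delta$, with no restriction on $d$, such that the right side of \eqref{eq:quant} is at least $I-2\varepsilon$. Consider the square-root market built on these $\ell_1,\dots,\ell_d$. Investing everything in the asset $q(g)$ shows that $v\ge I/2-\varepsilon$.

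Put $\ell_0=1$. A $k$-fund rule defines a $k$-mixture by $w_g^i=p_i(g)$ for $i\ge1$ and $w_g^0=1-\sum_ip_i(g)$, and then $1+p(g)\cdot\eta=\psi_g$. By \eqref{eq:hk}, we have $v_k\le I/2-h_k$. Hence $\Delta_k(\Mc)\ge h_k-\varepsilon$.
\end{proof}

\begin{Remark}
The lower bound persists when positive wealth is the only constraint. In a square-root market, use $\zeta$ to replace $\eta$, with probability $\delta$, by a vector chosen uniformly among $-\mathbf 1$ and the $d$ coordinate vectors multiplied by $1/\delta$. Positive wealth then forces $p_i>-\delta$ and $\sum_ip_i<1$. The map $p\mapsto(p+\delta\mathbf 1)/(1+d\delta)$ makes such a position long-only and moves it by $O(\delta)$, while the new jumps contribute at most $O(\delta\log(1/\delta))$ to $J_g(p)$. Conversely, if $p$ is long-only, then $(1-\delta)p$ keeps wealth positive, and the new jumps contribute at least $\delta\log\delta$. Both maps are affine, so they preserve $k$-fund rules. Hence $v$ and $v_k$ tend to their original values as $\delta\to0$.
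\end{Remark}

\subsection{Funds and clustering of the posteriors}

To bound $h_k$ from below, we show that the weights of a $k$-mixture are feasible for the linear relaxation of the $k$-means problem. The first lemma is a form of the classical bound on the Minkowski asymmetry of a convex body; see \cite[Corollary 2]{MK} for an information-theoretic version.

\begin{Lemma}\label{lem:envelope}
Let $(w_g)$ be probability vectors in $\R^n$ that lie in an affine subspace of dimension at most $k-1$. Then the numbers $M_i=\sup_gw_g^i$ satisfy $\sum_iM_i\le k$.
\end{Lemma}

\begin{proof}
For each $i$, choose a vector in the closure of the family whose $i$-th coordinate is $M_i$. These vectors are the rows of a stochastic matrix of rank at most $k$. It has at most $k$ nonzero eigenvalues, each of modulus at most $1$. Its trace $\sum_iM_i$ is thus at most $k$.
\end{proof}

The second lemma adapts to squared distances the filtering and rounding method of Charikar, Guha, Tardos and Shmoys \cite{CGTS} for the $k$-median problem.

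\begin{Lemma}\label{lem:round}
Let $(w_g)$ be Borel in $g$ and as in Lemma~\ref{lem:envelope}. For all $z_1,\dots,z_n\in L^2(P)$,
\[
H_k\le56\,\E\sum_iw_g^i\|\phi_g-z_i\|^2 .
\]
\end{Lemma}

\begin{proof}
For $y\in L^2(P)$, let $\rho(y)\ge0$ be defined by
\[
\rho(y)^2=\min\Big\{\sum_iw^i\|y-z_i\|^2:\ 0\le w^i\le M_i,\ \sum_iw^i=1\Big\}.
\]
It is enough to show $H_k\le56\,Q$, where $Q=\E\rho(\phi_g)^2$. We prove this for any square-integrable random element $\phi$ of $L^2(P)$ in place of $\phi_g$. The function $\rho$ is $1$-Lipschitz, so $\sqrt{H_k}$ and $\sqrt Q$ are both $1$-Lipschitz in $\phi$ for the mean-square norm. We may therefore assume that $\phi$ takes finitely many values.

Scan these values in nondecreasing order of $\rho$. Keep $y$ if its distance to every point already kept exceeds $4\rho(y)$. Let $y_1,\dots,y_m$ be the kept points. Each value $y$ can be assigned to a point $y_j$ with $\|y-y_j\|\le4\rho(y)$ and $\rho(y_j)\le\rho(y)$. This assignment has mean-square error at most $16Q$. If $a_j$ is the probability assigned to $y_j$, then $\sum_ja_j\rho(y_j)^2\le Q$. If $m\le k$ we are done, so we assume $m>k$.

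Let $y_{s(j)}$ be a nearest kept point to $y_j$ other than itself, at distance $D_j$. By construction, $D_j>4\rho(y_j)$. The open balls $B_j$ of centre $y_j$ and radius $D_j/2$ are disjoint. Let $t_j$ be the weight that a minimizer for $\rho(y_j)$ puts on the points $z_i\notin B_j$. Then
\[
t_jD_j^2\le4\rho(y_j)^2,\qquad t_j\le\frac14,\qquad
\sum_j(1-t_j)\le\sum_j\sum_{i:\,z_i\in B_j}M_i\le k ,
\]
where the last inequality is Lemma~\ref{lem:envelope}.

Every subgraph of the graph with edges $\{j,s(j)\}$ has at most as many edges as vertices, and so has a vertex of degree at most $2$. This graph is thus $3$-colourable. Since $\sum_jt_j\ge m-k$, some colour class $\mathcal J$ satisfies $\sum_{j\in\mathcal J}3t_j\ge m-k$. As $3t_j\le1$, this class has at least $m-k$ elements, and the $m-k$ smallest numbers $a_jD_j^2$ in it have a sum of at most
\[
\sum_{j\in\mathcal J}3t_ja_jD_j^2\le12Q .
\]
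We delete the corresponding points and move their mass to the points $y_{s(j)}$, which have another colour and are not deleted. Exactly $k$ points remain. By Minkowski's inequality, $H_k\le(4+\sqrt{12})^2Q\le56\,Q$.
\end{proof}

\begin{Theorem}\label{thm:cluster}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item We have $h_k\ge H_k/112$.
\item If $b^{-1}\le L_g(\xi)\le b$ for a constant $b$, then $H_k/112\le\Delta_k^*\le I_k\le4b^2H_k$.
\item We have $\Delta_k^*=0$ if and only if the posterior $L_g\in L^1(P)$ takes at most $k$ values, up to a $\mu$-null set.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) For any $k$-mixture, Jensen's inequality gives
\begin{equation}\label{eq:affinity}
\E\log\frac{\phi_g(\xi)}{\psi_g(\xi)}\ge-\log A,\qquad\text{where }\ A=\E\sum_iw_g^i\langle\phi_g,\sqrt{\ell_i}\rangle .
\end{equation}
The vectors $\phi_g$ and $\sqrt{\ell_i}$ have norm one. Hence
\[
-\log A\ge1-A=\frac12\,\E\sum_iw_g^i\|\phi_g-\sqrt{\ell_i}\|^2 ,
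\]
and we apply Lemma~\ref{lem:round}.

(ii) Only the last inequality remains to be proved. Take centres $y_1,\dots,y_k$. Truncating them to $[0,\sqrt b]$ does not increase their distances to $\phi_g$. Let $q(g)$ be the index of a nearest centre, and let $\bar L_j\ge b^{-1}$ be the conditional mean of $L_g$ on $\{q=j\}$. Relative entropy is bounded by the $\chi^2$-divergence, and conditional means minimize the mean-square error. Therefore
\[
I-I(\xi;q(g))=\E\int L_g\log\frac{L_g}{\bar L_{q(g)}}\,dP
\le b\,\E\|L_g-\bar L_{q(g)}\|^2\le b\,\E\|\phi_g^2-y_{q(g)}^2\|^2 .
\]
The last term is at most $4b^2\,\E\|\phi_g-y_{q(g)}\|^2$.

(iii) If there are at most $k$ posteriors, then $I_k=0$. Otherwise, the support of the law of $\phi_g$ contains $k+1$ points at mutual distances at least $4\delta$, for some $\delta>0$. Given any $k$ centres, one of these points is at distance at least $2\delta$ from all of them. Each of the $k+1$ balls of radius $\delta$ has positive probability, so $H_k>0$. We conclude by (i) and Theorem~\ref{thm:main}.
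\end{proof}

\begin{Remark}
The factor $2$ in Theorem~\ref{thm:main} is optimal. In Step 3 of its proof, take $\eta_i=\ell_i-1$ instead of $\sqrt{\ell_i}-1$. Then $v\ge I-2\varepsilon$, while Lemma~\ref{lem:envelope} gives $v_k\le\log k$, because $\E\log\sum_iM_i\ell_i(\xi)\le\log\sum_iM_i$. Thus $\Delta_k^*\ge I-\log k$. In particular, $\Delta_1^*=2h_1=I$ for every signal.
\end{Remark}

\section{Exponential and power utility case}\label{sec:other}

We now let $u$ be any of the three functions of Section~\ref{sec:model}. A market has \emph{bounded exposure} if $|p\cdot\eta|\le1/2$ for all $p\in C$. We fix $\chi\ge1$, depending only on the utility, such that
\[
\chi^{-1}\le u'\le\chi\quad\text{and}\quad\chi^{-1}\le-u''\le\chi\qquad\text{on }[-1/2,1/2].
\]
We start with a stability estimate that does not depend on the number of assets.

\begin{Lemma}\label{lem:stable}
In a market with bounded exposure, let $p$ and $p'$ maximize $J_g$ and $J_{g'}$ over $C$. Put $\Theta^2=\int((p-p')\cdot\eta)^2(L_g+L_{g'})\,dP$. Then
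\[
\Theta\le2\sqrt2\,\chi^2\|\phi_g-\phi_{g'}\|,\qquad
J_g(p)-J_g(p')\le4\chi^3\|\phi_g-\phi_{g'}\|^2 .
\]
\end{Lemma}

\begin{proof}
Let $S=[J_g(p)-J_g(p')]+[J_{g'}(p')-J_{g'}(p)]$, a sum of two nonnegative terms. The first-order conditions and the bound on $u''$ give $S\ge\Theta^2/(2\chi)$. On the other hand,
\[
S=\int\big(u(p\cdot\eta)-u(p'\cdot\eta)\big)(\phi_g+\phi_{g'})(\phi_g-\phi_{g'})\,dP\le\sqrt2\,\chi\,\Theta\,\|\phi_g-\phi_{g'}\| .
\]
Both claims follow.
\end{proof}

\begin{Theorem}\label{thm:three}
Fix one of the three utilities.
\begin{enumerate}[(i)]
\item Every market with bounded exposure satisfies $\Delta_k(\Mc)\le8\chi^3H_k$ for all $k$.
\item If $b^{-1}\le L_g(\xi)\le b$, the supremum of $\Delta_k(\Mc)$ over the long-only markets with bounded exposure is at least $c\,H_k$, where $c>0$ depends only on $b$ and on the utility.
\end{enumerate}
\end{Theorem}

\begin{proof}
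(i) Take $k$ centres $y_j$ and split the signals into cells according to the nearest centre. For two independent signals drawn from one cell, the mean of $\|\phi_g-\phi_{g'}\|^2$ is twice the variance of $\phi_g$ on that cell. Each cell of positive probability thus contains a point $g_j$ for which the mean of $\|\phi_g-\phi_{g_j}\|^2$ over the cell is at most twice that of $\|\phi_g-y_j\|^2$. On this cell we hold a maximizer of $J_{g_j}$. This is a $k$-fund rule, and Lemma~\ref{lem:stable} gives the bound.

(ii) We use Brier's quadratic scoring rule \cite{Brier}. For a density $\ell$ with values in $[b^{-1},b]$, put
\[
s_\ell=2\ell-\|\ell\|^2-1,\qquad\eta_\ell=u^{-1}(\theta s_\ell).
\]
As $|s_\ell|\le2b$, we can fix $0<\theta\le(16b^2\chi^3)^{-1}$ such that $|\eta_\ell|\le1/2$ for all these $\ell$. The density $\ell=1$ gives $\eta_\ell=0$, the bank account. For $L=L_g$, we have
\[
\int(s_\ell-s_L)L\,dP=-\|\ell-L\|^2,\qquad
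\int(s_\ell-s_L)^2L\,dP\le16b^2\|\ell-L\|^2 .
\]
Taylor's formula and the bound $|\eta_\ell-\eta_L|\le\chi\theta|s_\ell-s_L|$ give
\[
u'(\eta_L)(\eta_\ell-\eta_L)\le\theta(s_\ell-s_L)+\tfrac12\chi^3\theta^2(s_\ell-s_L)^2 .
\]
It follows that
\begin{equation}\label{eq:brier}
\int u'(\eta_L)(\eta_\ell-\eta_L)L\,dP\le-\frac\theta2\|\ell-L\|^2\le-\frac{2\theta}b\|\sqrt\ell-\phi_g\|^2 .
\end{equation}

By separability, we can choose such densities $\ell_1,\dots,\ell_d$ with $\E\min_i\|\ell_i-L_g\|^2\le\varepsilon$. Consider the long-only market with jumps $\eta_{\ell_i}$, and put $\ell_0=1$ and $\bar v=\E\int u(\eta_{L_g})L_g\,dP$. Holding the best single asset for each signal gives $v\ge\bar v-\theta\varepsilon$.

Let $w_g$ be the weights of a $k$-fund rule, including the bank account. We bound the concave function $u$ by its tangent at $\eta_{L_g}$, and use \eqref{eq:brier} and Lemma~\ref{lem:round}:
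\[
\E J_g(p(g))\le\bar v-\frac{2\theta}b\,\E\sum_iw_g^i\|\sqrt{\ell_i}-\phi_g\|^2\le\bar v-\frac\theta{28b}H_k .
\]
Since $\varepsilon$ is arbitrary, the claim holds with $c=\theta/(28b)$.
\end{proof}

\section{Gaussian signals}\label{sec:gauss}

Let $\xi$ and $\xi'$ be independent standard Gaussian vectors in $\R^r$, and let
\[
g=\alpha\xi+\xi',\qquad\alpha>0 .
\]
For $r=1$, this is the signal of the numerical study in \cite{Dro}. We index the signal by the standard Gaussian vector $z=g/\sqrt{1+\alpha^2}$. Then
\begin{equation}\label{eq:posterior}
\xi=\frac{\alpha z+G}{\sqrt{1+\alpha^2}},\qquad
\langle\phi_z,\phi_{z'}\rangle=\exp\Big(-\frac{\alpha^2}8|z-z'|^2\Big),\qquad
\|\phi_z-\phi_{z'}\|\le\frac\alpha2|z-z'| ,
\end{equation}
where $G$ is standard Gaussian and independent of $z$.

Let $D_n$ be the least mean-square error of an $n$-level quantizer of $\mathcal N(0,1)$. By Zador's theorem \cite[Theorem 6.2]{GL}, the sequence $n^2D_n$ converges to a finite limit. Hence $c_0=\sup_nn^2D_n$ is a finite absolute constant.

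\subsection{The rate for logarithmic utility}

\begin{Theorem}\label{thm:gauss}
For logarithmic utility, all integers $r,k\ge1$ and all $\alpha>0$,
\[
\frac r{44}\log\big(1+\alpha^2k^{-2/r}\big)\ \le\ \Delta_k^*\ \le\ I_k\ \le\ \frac r2\log\big(1+4c_0\,\alpha^2k^{-2/r}\big).
\]
\end{Theorem}

\begin{proof}
We begin with the upper bound. Let $\hat z$ be obtained by quantizing each coordinate of $z$ optimally with $n=\lfloor k^{1/r}\rfloor\ge k^{1/r}/2$ levels. By \eqref{eq:posterior}, each coordinate of $\xi-\alpha\hat z/\sqrt{1+\alpha^2}$ has second moment $(1+\alpha^2D_n)/(1+\alpha^2)$. The Gaussian law maximizes the differential entropy $\mathsf h$ for given second moments. Therefore
\[
I_k\le\mathsf h(\xi\mid\hat z)-\mathsf h(\xi\mid z)\le\frac r2\log(1+\alpha^2D_n),
\]
and $D_n\le4c_0k^{-2/r}$.

For the lower bound, take a $k$-mixture and let $A$ be as in \eqref{eq:affinity}. Put $a_i=\E w_z^i$; the sums below run over the indices with $a_i>0$. Let $z'$ be an independent copy of $z$. Two applications of the Cauchy--Schwarz inequality give
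\[
A^2\le\Big(\sum_i\big\|\E[w_z^i\phi_z]\big\|\Big)^2
\le\sum_i\frac1{a_i}\big\|\E[w_z^i\phi_z]\big\|^2
=\E\Big[\sum_i\frac{w_z^iw_{z'}^i}{a_i}\,\langle\phi_z,\phi_{z'}\rangle\Big].
\]
The weight $\sum_iw_z^iw_{z'}^i/a_i$ has mean one. For $s\ge1$, we apply Jensen's inequality, the bound $w_{z'}^i\le M_i$ and Lemma~\ref{lem:envelope}:
\[
A^{2s}\le\E\Big[\sum_i\frac{w_z^iM_i}{a_i}\,\langle\phi_z,\phi_{z'}\rangle^s\Big]
\le k\,\sup_{x\in\R^r}\E\,e^{-s\alpha^2|x-z'|^2/8}
=k\Big(1+\frac{s\alpha^2}4\Big)^{-r/2}.
\]
With $y=\alpha^2k^{-2/r}$, we deduce from \eqref{eq:affinity} that
\[
h_k\ge\frac r{4s}\log\frac{sy}4\qquad\text{for all }s\ge1 .
\]
If $y\le4e$, we take $s=4e/y$ and get $h_k\ge ry/(16e)$, where $16e<44$. If $y>4e$, we take $s=1$ and use $(y/4)^{11}\ge1+y$. In both cases $h_k\ge\frac r{44}\log(1+y)$, and Theorem~\ref{thm:main} ends the proof.
\end{proof}

In particular, a loss of at most $\varepsilon$ per jump in all markets requires
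\[
k\ge\Big(\frac{\alpha^2}{e^{44\varepsilon/r}-1}\Big)^{r/2}.
\]

\subsection{Illustration with box constraints}

We now take $r=1$ and show that the rate $k^{-2}$ already occurs under the constraints of \cite{Dro}, with jumps that increase with the factor.

\begin{Theorem}\label{thm:box}
Fix one of the three utilities and numbers $\bar\alpha>0$, $\underline\pi\ge0$ and $\overline\pi>0$. There are constants $c,c'>0$, depending only on these data, such that the following holds for $r=1$, all $0<\alpha\le\bar\alpha$ and all $k\ge1$.
\begin{enumerate}[(i)]
\item Every market with bounded exposure satisfies $\Delta_k(\Mc)\le c'\alpha^2/k^2$.
\item There is a market with bounded exposure, of the form
\[
d=2k+1,\qquad C=[-\underline\pi/d,\ \overline\pi/d]^d,\qquad\eta_j=\theta(\tanh\xi-b_j),\qquad \theta>0,\quad|b_j|<1,
\]
such that $\Delta_k(\Mc)\ge c\,\alpha^2/k^2$.
\end{enumerate}
\end{Theorem}

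\begin{proof}
Part (i) follows from Theorem~\ref{thm:three}(i), since $H_k\le\alpha^2D_k/4$ by \eqref{eq:posterior}. We prove (ii). The constants $c_1,c_2,\dots$ below are positive and depend only on the fixed data.

\emph{Step 1: the market.} Let $m(z)=\E[\tanh\xi\mid z]$ and $m_0=m(1)$. The function $m$ is odd. The map $a\mapsto\E\tanh\big((a+G)/\sqrt{1+\alpha^2}\big)$ vanishes at $0$, and its derivative is bounded away from zero for $a,\alpha\in[0,\bar\alpha]$. Hence $c_1\alpha\le m_0<1$. With $B=\max(1,\underline\pi,\overline\pi)$, we set
\[
\theta=\frac{m_0}{8\chi^2B},\qquad\delta=\frac{m_0}{2k},\qquad b_j=-\frac{m_0}2+(j-1)\delta,\quad j=1,\dots,d .
\]
Then $|\eta_j|\le2\theta\le1/4$, and $|p\cdot\eta|\le2\theta B\le1/4$ on $C$.

\emph{Step 2: the optimal positions.} Let $p^*(z)$ maximize $J_z$, and put $Y_z=p^*(z)\cdot\eta$. Define
\[
Z(z)=\int u'(Y_z)L_z\,dP\ge\chi^{-1},\qquad
\tau(z)=\frac1{Z(z)}\int\tanh(\xi)\,u'(Y_z)L_z\,dP .
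\]
Then
\begin{equation}\label{eq:grad}
\partial_jJ_z(p^*(z))=\theta Z(z)\big(\tau(z)-b_j\big).
\end{equation}
So $p^*_j(z)$ is at its upper limit if $b_j<\tau(z)$, and at its lower limit if $b_j>\tau(z)$. As $u'(0)=1$, we have $|u'(Y_z)-1|\le2\chi\theta B$, and
\[
|\tau(z)-m(z)|=\frac1{Z(z)}\Big|\int\big(\tanh\xi-m(z)\big)\big(u'(Y_z)-1\big)L_z\,dP\Big|\le4\chi^2\theta B=\frac{m_0}2 .
\]
It follows that $\tau(-1)\le b_1$ and $\tau(1)\ge b_d$.

For any function $f$ with $|f|\le1$, and with $\Theta$ as in Lemma~\ref{lem:stable},
\[
\Big|\int fu'(Y_z)L_z\,dP-\int fu'(Y_{z'})L_{z'}\,dP\Big|\le\chi\Theta+2\chi\|\phi_z-\phi_{z'}\| .
\]
By that lemma and \eqref{eq:posterior}, the function $\tau$ is thus Lipschitz with constant $c_2\alpha$. For $i=1,\dots,2k$, let
\[
S_i=\big\{z\in[-1,1]:\ b_i+\delta/3\le\tau(z)\le b_{i+1}-\delta/3\big\}.
\]
These sets are disjoint, and $\tau$ maps each of them onto an interval of length $\delta/3$. Their Lebesgue measure is therefore at least $\delta/(3c_2\alpha)$, which gives $\mathbb P(z\in S_i)\ge c_3/k$.

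\emph{Step 3: the rank bound.} Write a $k$-fund rule as
\[
p_j(z)=\frac{-\underline\pi+(\underline\pi+\overline\pi)\,y_j(z)}d,\qquad y(z)\in[0,1]^d .
\]
For $z\in S_i$, the concavity of $J_z$ and \eqref{eq:grad} give
\begin{equation}\label{eq:stair}
J_z(p^*(z))-J_z(p(z))\ge\frac{\theta\delta(\underline\pi+\overline\pi)}{3\chi d}\sum_{j=1}^d\big|y_j(z)-\mathbf 1_{\{j\le i\}}\big| .
\end{equation}
The factor in front of the sum is at least $c_4\alpha^2/k^2$.

The vectors $\bar y^i=\E[y(z)\mid z\in S_i]$ lie in an affine subspace of dimension at most $k-1$. Hence the $2k\times2k$ matrix $K_{ij}=\bar y^i_j-\bar y^i_{j+1}$ has rank at most $k$. Let $\Pi$ be the orthogonal projection onto its kernel. The entries of $\Pi$ have modulus at most $1$, and $\mathbf 1_{\{j\le i\}}-\mathbf 1_{\{j+1\le i\}}=\mathrm{Id}_{ij}$. Therefore
\[
k\le\operatorname{tr}\Pi=\operatorname{tr}\big((\mathrm{Id}-K)\Pi\big)\le\sum_{i,j}|\mathrm{Id}_{ij}-K_{ij}|
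\le2\sum_{i=1}^{2k}\sum_{j=1}^d\big|\bar y_j^i-\mathbf 1_{\{j\le i\}}\big| .
\]
The left side of \eqref{eq:stair} is nonnegative for every $z$. Integrating it over the sets $S_i$, we obtain
\[
v-\E J_z(p(z))\ge\frac{c_3}k\cdot\frac{c_4\alpha^2}{k^2}\cdot\frac k2 ,
\]
which is the claim.
\end{proof}

\begin{Remark}
This example satisfies the assumptions of \cite{Dro}. Each $\eta_j$ takes both signs under every posterior. Since $|\eta_j|\le1/(4B)$, the box $C$ lies inside the set $\Phi(g)$ used there for power and logarithmic utility, so one may take $\bar{\mathcal C}=C$. For exponential utility, dividing $\eta$ by $d$ and multiplying $C$ by $d$ gives the credit line $[-\underline\pi,\overline\pi]^d$ and leaves $\Delta_k$ unchanged.
\end{Remark}

\begin{Remark}
The obstruction comes from simultaneous jumps. In the idiosyncratic model of \cite{Dro}, only the asset $i$ jumps when its signal $g_i$ arrives. Holding the amount $p^i(g_i)$ in every asset at that instant produces the same wealth and respects the credit line. The bank account and the equally weighted fund then reproduce every reaction to a signal.
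\end{Remark}

\section*{Conclusion}

We measured how much is lost when a multi-asset response to a jump signal has to pass through $k$ funds. For logarithmic utility and any signal of finite mutual information, square-root markets determine the worst loss up to a factor $2$. For Gaussian signals, and for likelihood ratios bounded above and away from zero, this loss has the same order as the information lost by rounding the signal to $k$ levels. In the one-factor model of \cite{Dro}, no fixed number of funds is exact for all $d$, and the rate $k^{-2}$ cannot be improved for any of the three utilities.

Two questions remain open:
\begin{enumerate}[(i)]
\item to find the limit of $k^2\Delta_k^*$, if it exists, for the scalar Gaussian signal;
\item to characterize the worst loss under box constraints for an arbitrary signal.
\end{enumerate}

\end{document}
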